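# Existence and Uniqueness of Robust Nash Equilibria in a Class of Quadratic Multi-Leader-Follower Games: A Proof by Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust multi-leader-follower game, each leader minimizes a worst-case cost while anticipating an imperfectly known follower. Hu and Fukushima studied a quadratic class of such games with compact convex strategy sets, compact uncertainty sets, and a strictly convex, equality-constrained follower's problem. They proved that exactly one robust equilibrium exists when the leaders' interaction matrix is positive definite. We give a short, self-contained proof of this theorem for any number of leaders. A single skew-symmetric function of two strategy tuples records the gain from every unilateral deviation, and a minimizer of its upper envelope is an equilibrium. The proof uses only linear algebra, compactness, and the definition of convexity. It needs no fixed point theorem, separation theorem, subdifferential, or proximal mapping.

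**Key words.** robust optimization, Nash equilibrium, multi-leader-follower game, gap function

**AMS subject classifications.** 91A06, 91A10, 91A65, 90C25

## 1. Introduction

Many competitive situations have two levels. Some players, the leaders, commit to their decisions first, and the others, the followers, react. Pang and Fukushima [20] used such multi-leader-follower games to model electricity markets; see [12] for a survey. When the data are uncertain, a player may judge each decision by its worst outcome. The resulting robust equilibria were studied for one-level games by Aghassi and Bertsimas [1] and by Nishimura, Hayashi, and Fukushima [19], among others.

Hu and Fukushima [11] combined the two ideas in the robust leader-follower (L/F) Nash equilibrium. Their main theorem [11, Theorem 4.3] concerns a class of quadratic games with an equality-constrained follower. It states that the equilibrium exists and is unique if a certain matrix $\mathcal J$, not necessarily symmetric, is positive definite. They first solve the follower's KKT system explicitly. Existence then follows from a continuity theorem for marginal functions and the general existence theorem for convex games, which rests on a topological fixed point theorem. For uniqueness, they use subdifferentials to form a generalized variational inequality, whose strict monotonicity follows from a matrix lemma in [10].

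Subsequent work has mostly addressed other models and their computation. Kulkarni and Shanbhag [15] obtained equilibria by minimization when the leaders' costs have a potential structure. Herty, Steffensen, and Thünen [7] and Hori, Tsuyuguchi, and Fukuda [9] allowed inequality constraints in the lower level, with existence results again drawn from the theory of convex games. Hori, Okuno, and Fukuda [8] applied a regularized Nikaidô–Isoda function to the followers' game. For one-level games, Bao, Mordukhovich, and Nam [3] gave simplified existence proofs that still use fixed point theorems.

The shortest alternative we know to the proof in [11] is to apply the contraction method of Lions and Stampacchia [16], in its nonsmooth form [6, Chapter I], after eliminating the follower. That route has five steps: prove that the game is equivalent to a variational inequality, construct and characterize a proximal mapping, show that it is nonexpansive, choose a step size that gives a contraction, and apply Banach's theorem. It also yields a convergence rate, which we do not seek.

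In this paper, we prove the theorem of Hu and Fukushima under its original hypotheses (Assumption 2.2 below), for $N$ leaders. Of the five steps above, we keep only one implication of the first, for uniqueness. Existence comes from one minimization and one convexity inequality, (3.2). The key observation is that, although the game need not have a potential, there is a skew-symmetric, strictly convex-concave function $L(x,z)$ that equals the deviating leader's gain whenever $z$ is a unilateral deviation from $x$.

The ingredients have classical sources. The function $L$ is the function of Nikaidô and Isoda [18] with the rivals placed at the midpoint of $x$ and $z$. Its upper envelope is a regularized gap function of the kind introduced by Auchmuty [2] and Fukushima [5]. Related decompositions of games into potential and zero-sum parts were studied by Hwang and Rey-Bellet [13]. The perturbation in Theorem 3.2 is adapted from the elementary proof of the minimax theorem under strict convexity; see Karlin [14] and Ekeland and Temam [4, Chapter VI]. The uniqueness step is the usual monotonicity argument, as in Rosen [21]. Our contribution is to combine these ideas, through the choice of $L$, into a direct proof for this game.

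Section 2 states the game and eliminates the follower. Sections 3 and 4 prove existence and uniqueness, respectively. Section 5, which is not needed for the main theorem, recovers the other existence results of [11] by a classical argument from Brouwer's theorem. Section 6 concludes.

We call a square matrix $M$ positive definite if $d^\top Md>0$ for all $d\ne0$, without requiring symmetry. A strategy tuple is written $x=(x^1,\dots,x^N)$, or $(x^\nu,x^{-\nu})$ when block $\nu$ is singled out. The corresponding blocks of $M$ and $Mx$ are $M_{\nu\kappa}$ and $(Mx)^\nu$. The norm is Euclidean.

## 2. Preliminaries

### 2.1. Multi-leader single-follower games with uncertainty

We recall the model of [11, section 4]. Leader $\nu=1,\dots,N$ chooses $x^\nu\in X^\nu\subseteq\mathbb R^{n_\nu}$ and has the cost

$$
\theta_\nu(x,y,u^\nu):=\tfrac12(x^\nu)^\top H_\nu x^\nu+\sum_{\kappa\ne\nu}(x^\nu)^\top E_{\nu\kappa}x^\kappa+(x^\nu)^\top R_\nu u^\nu+(x^\nu)^\top D_\nu y,
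\tag{2.1}
$$

where $u^\nu\in U^\nu\subseteq\mathbb R^{l_\nu}$ is uncertain and $y\in\mathbb R^m$ is the follower's strategy. Put $X:=\prod_\nu X^\nu$. Let $D$ be the matrix with block rows $D_1,\dots,D_N$, and let $\mathcal J$ have diagonal blocks $H_\nu$ and off-diagonal blocks $E_{\nu\kappa}$.

Leader $\nu$ expects the follower to play the solution $y^\nu(x,v^\nu)$ of

$$
\begin{aligned}
&\underset{y}{\text{minimize}}&&\tfrac12y^\top By+(c+v^\nu)^\top y-x^\top Dy\\
&\text{subject to}&&Ay+a=0,
\end{aligned}
\tag{2.2}
$$

where $v^\nu\in V^\nu\subseteq\mathbb R^m$ is also uncertain. The leader's worst-case cost is

$$
\tilde\Theta_\nu(x):=\sup\{\theta_\nu(x,y^\nu(x,v^\nu),u^\nu)\mid u^\nu\in U^\nu,\ v^\nu\in V^\nu\}.
\tag{2.3}
$$

**Definition 2.1.** A tuple $x\in X$ is a *robust L/F Nash equilibrium* if $\tilde\Theta_\nu(x)\le\tilde\Theta_\nu(z^\nu,x^{-\nu})$ for every $\nu$ and every $z^\nu\in X^\nu$.

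The following are the hypotheses of [11, Theorem 4.3], including the standing assumptions of that section.

**Assumption 2.2.**

(a) Each $X^\nu$ is nonempty, compact, and convex.

(b) Each $U^\nu$ and each $V^\nu$ is nonempty and compact.

(c) $B$ is symmetric and positive definite, and $A$ has full row rank.

(d) Each $H_\nu$ is symmetric, and $\mathcal J$ is positive definite.

### 2.2. Elimination of the follower

The standard null-space parametrization of (2.2) gives the form of the worst-case costs.

**Lemma 2.3.** *Under Assumption 2.2, there are a positive definite matrix $M$ with symmetric diagonal blocks and continuous convex functions $k_\nu:\mathbb R^{n_\nu}\to\mathbb R$ such that*

$$
\tilde\Theta_\nu(x)=\tfrac12(x^\nu)^\top M_{\nu\nu}x^\nu+\sum_{\kappa\ne\nu}(x^\nu)^\top M_{\nu\kappa}x^\kappa+k_\nu(x^\nu),\qquad \nu=1,\dots,N.
\tag{2.4}
$$

*Proof.* Fix $y_0$ with $Ay_0+a=0$, and let the columns of $Z$ be a basis of $\ker A$ with $Z^\top BZ=I$. The feasible points of (2.2) are $y=y_0+Zs$. Up to a term independent of $s$, the objective is

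$$
\tfrac12\|s\|^2-s^\top Z^\top(D^\top x-v^\nu-c-By_0).
$$

Put $Q:=ZZ^\top$, with $Q:=0$ if $\ker A=\{0\}$, and $r:=y_0-Q(c+By_0)$. The unique solution of (2.2) is then

$$
y^\nu(x,v^\nu)=r+Q(D^\top x-v^\nu).
\tag{2.5}
$$

Substituting this into (2.3) gives (2.4) with $M:=\mathcal J+DQD^\top$ and

$$
k_\nu(x^\nu):=\tfrac12(x^\nu)^\top D_\nu QD_\nu^\top x^\nu+\sup_{u\in U^\nu,\ v\in V^\nu}(x^\nu)^\top\big(R_\nu u+D_\nu(r-Qv)\big).
$$

Since $Q$ is symmetric and positive semidefinite, $M$ has the stated properties and the first term of $k_\nu$ is convex. The second term is a supremum of linear functions with bounded coefficients, so it is convex and Lipschitz continuous. ∎

## 3. Existence of a robust L/F Nash equilibrium

Put $k(x):=\sum_\nu k_\nu(x^\nu)$ and define the continuous function

$$
L(x,z):=k(x)-k(z)+\tfrac12(x-z)^\top M(x+z).
\tag{3.1}
$$

**Proposition 3.1.** *Under Assumption 2.2,*

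(a) *$L(x,z)=-L(z,x)$, and in particular $L(z,z)=0$;*

(b) *$L(x,z)$ is strictly convex in $x$ and strictly concave in $z$;*

(c) *if $z=(z^\nu,x^{-\nu})$, then $L(x,z)=\tilde\Theta_\nu(x)-\tilde\Theta_\nu(z)$.*

*Proof.* Part (a) is immediate. As a function of $x$, $L(x,z)$ is $k(x)+\frac12x^\top Mx$ plus an affine function, so it is strictly convex. Together with (a), this gives (b). Since $M_{\nu\nu}$ is symmetric, both sides of (c) equal

$$
k_\nu(x^\nu)-k_\nu(z^\nu)+(x^\nu-z^\nu)^\top\Big(\tfrac12M_{\nu\nu}(x^\nu+z^\nu)+\sum_{\kappa\ne\nu}M_{\nu\kappa}x^\kappa\Big).\qquad ∎
$$

By (c), it suffices to find $x\in X$ with $L(x,z)\le0$ for all $z\in X$. We therefore minimize

$$
G(x):=\max_{z\in X}L(x,z).
$$

**Theorem 3.2.** *Under Assumption 2.2, $G$ attains its minimum on $X$, and every minimizer is a robust L/F Nash equilibrium.*

*Proof.* As a supremum of continuous functions, $G$ is lower semicontinuous, so it attains its minimum on the compact set $X$. Let $x$ be a minimizer. Let $z$ be the maximizer of $L(x,\cdot)$ on $X$, which is unique by strict concavity.

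For $0<t<1$, put $x_t:=(1-t)x+tz\in X$, and let $z_t$ maximize $L(x_t,\cdot)$ on $X$. Minimality of $x$ and convexity give

$$
G(x)\le G(x_t)=L(x_t,z_t)\le(1-t)L(x,z_t)+tL(z,z_t).
\tag{3.2}
$$

Let $t\downarrow0$ along a sequence for which $z_t$ converges, say to $\bar z\in X$. Then (3.2) yields $G(x)\le L(x,\bar z)$, so $\bar z=z$ by uniqueness of the maximizer.

Since $L(x,z_t)\le G(x)$, inequality (3.2) also yields $G(x)\le L(z,z_t)$. Along the same sequence, we obtain

$$
G(x)\le L(z,z)=0.
$$

By Proposition 3.1(c), no leader gains by deviating from $x$. ∎

*Remark 3.1.* To see where (3.1) comes from, let $w:=(x+z)/2$. Then

$$
L(x,z)=\sum_\nu\big[\tilde\Theta_\nu(x^\nu,w^{-\nu})-\tilde\Theta_\nu(z^\nu,w^{-\nu})\big].
$$

The Nikaidô–Isoda function has $x^{-\nu}$ in place of $w^{-\nu}$, and in general it is neither skew-symmetric nor convex in $x$. If $\mathcal J$ is symmetric, then $L(x,z)=P(x)-P(z)$, where $P(x):=k(x)+\frac12x^\top Mx$ is a potential in the sense of [17]. In that case, minimizing $G$ is the same as minimizing the potential.

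## 4. Uniqueness of the robust L/F Nash equilibrium

We can now finish the proof of the main theorem. The case $N=2$ is [11, Theorem 4.3]; the extension to more leaders is indicated in [11] without details.

**Theorem 4.1.** *Under Assumption 2.2, the game (2.1)–(2.2) has exactly one robust L/F Nash equilibrium.*

*Proof.* Theorem 3.2 gives existence. Let $x$ and $z$ be equilibria, and put $d:=z-x$. For $0<t<1$, leader $\nu$ does not gain by moving from $x^\nu$ to $x^\nu+td^\nu\in X^\nu$. By (2.4) and the convexity of $k_\nu$,

$$
\begin{aligned}
0&\le\frac{\tilde\Theta_\nu(x^\nu+td^\nu,x^{-\nu})-\tilde\Theta_\nu(x)}{t}\\
&\le(d^\nu)^\top(Mx)^\nu+\tfrac t2(d^\nu)^\top M_{\nu\nu}d^\nu+k_\nu(z^\nu)-k_\nu(x^\nu).
\end{aligned}
$$

Letting $t\downarrow0$ and summing over $\nu$ gives

$$
0\le d^\top Mx+k(z)-k(x).
$$

Exchanging $x$ and $z$ gives $0\le-d^\top Mz+k(x)-k(z)$. The sum of these two inequalities is $d^\top Md\le0$. Hence $d=0$. ∎

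*Remark 4.1.* Theorem 4.1 remains true if the sets $X^\nu$ are only nonempty, closed, and convex. This allows unbounded polyhedra such as those in [11, Example 5.1].

Indeed, boundedness of $X$ was used only in section 3, to attain the extrema and to extract a convergent sequence from $z_t$. We have $k(x)\ge-C\|x\|$ for some constant $C$, and $M$ is positive definite. Hence $L(x,z)\to+\infty$ as $\|x\|\to\infty$, uniformly for $z$ in bounded sets. By skew-symmetry, $L(x,z)\to-\infty$ as $\|z\|\to\infty$, uniformly for $x$ in bounded sets. The second limit shows that the maximum defining $G$ is attained. The first shows that $G$ is coercive, so it attains its minimum. Finally, the points $z_t$ are bounded, because the points $x_t$ are bounded and $L(x_t,z_t)\ge L(x_t,x_t)=0$.

## 5. Existence for general cost functions

Hu and Fukushima also prove existence, without uniqueness, for general costs and responses [11, Theorem 3.3]. That statement contains Brouwer's theorem, which says that a continuous map $f$ of a nonempty compact convex set $S\subseteq\mathbb R^n$ into itself has a fixed point. Indeed, two leaders with strategy set $S$ and costs $\|x^1-x^2\|^2$ and $\|x^2-f(x^1)\|^2$ are in equilibrium only if $x^1=x^2=f(x^1)$.

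For completeness, we derive the statement from Brouwer's theorem. The argument is that of Nikaidô and Isoda [18], and we claim no simplification of it.

**Theorem 5.1.** *Suppose that Assumption 2.2(a) and (b) hold. In (2.3), let $\theta_\nu$ and $y^\nu$ be any continuous functions such that $\theta_\nu(x,y^\nu(x,v^\nu),u^\nu)$ is convex in $x^\nu$ when the other variables are fixed. Then a robust L/F Nash equilibrium exists.*

*Proof.* The function under the supremum in (2.3) is uniformly continuous on $X\times U^\nu\times V^\nu$ and convex in $x^\nu$. Hence $\tilde\Theta_\nu$ is continuous on $X$ and convex in $x^\nu$. Therefore

$$
\Psi(x,z):=\sum_\nu\big[\tilde\Theta_\nu(x)-\tilde\Theta_\nu(z^\nu,x^{-\nu})\big]
$$

is continuous on $X\times X$ and concave in $z$.

Suppose that there is no equilibrium. Then the relatively open sets $\{x\in X\mid\Psi(x,z)>0\}$, $z\in X$, cover $X$. Choose a finite subcover, given by $z_1,\dots,z_p$, and put

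$$
\lambda_i(x):=\frac{\max\{\Psi(x,z_i),0\}}{\sum_j\max\{\Psi(x,z_j),0\}}.
$$

Brouwer's theorem gives $x\in X$ with $x=\sum_i\lambda_i(x)z_i$. By concavity, $0=\Psi(x,x)\ge\sum_i\lambda_i(x)\Psi(x,z_i)>0$, a contradiction. ∎

This also covers [11, Theorem 4.1], where Assumption 2.2(d) is weakened to symmetry and positive semidefiniteness of each $H_\nu$. The response (2.5) is then still valid, and leader $\nu$'s cost has the positive semidefinite Hessian $H_\nu+2D_\nu QD_\nu^\top$ in $x^\nu$.

## 6. Conclusion

We have given an elementary proof of the existence and uniqueness theorem of Hu and Fukushima under its original hypotheses. Eliminating the follower adds a positive semidefinite matrix to $\mathcal J$ and a convex term to each leader's cost. The equilibrium is then the unique minimizer of the convex function $G$. The same proof applies to any number of leaders and to unbounded closed convex strategy sets.
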